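# Minty's theorem and fragmentable dual balls

Claude

*Autonomous unpublished manuscript*

## Introduction

In this paper we determine the Banach spaces in which Minty's criterion for maximal monotonicity can be made to hold in both directions, for multifunctions of type (NI), by replacing the duality map. They are the spaces whose dual ball is weak\* fragmentable.

Let $E$ be a nonzero real Banach space with duality map $J$. Minty's theorem [13], as extended by Rockafellar [20], says that *if $E$ is reflexive and $J$ and $J^{-1}$ are single-valued, then a monotone multifunction $S$ is maximal exactly when $R(S+J)=E^*$.* Simons examines these hypotheses in [22]. In a reflexive space, maximality implies surjectivity whatever the norm ([22], Theorem 14). The converse fails if either $J$ or $J^{-1}$ is multivalued ([22], Remark 15), although Asplund's renorming theorem [1] restores it. In a nonreflexive space no renorming helps, since James's theorem prevents $J$ itself from being surjective (compare [22], Remark 11).

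So we ask when *any* multifunction $K$ can take the place of $J$. We keep to maximal monotone multifunctions of type (NI), or equivalently of Gossez's type (D) (see [10]). This class contains the subdifferentials of proper convex lower semicontinuous functions and, when $E$ is reflexive, all maximal monotone multifunctions. Our main result, Theorem 16, shows that the following conditions are equivalent.

- *The unit ball of $E^*$ is fragmentable in the weak\* topology.*
- *There is a multifunction $K\colon E\to 2^{E^*}$ such that, for every monotone $S$,*
$$S\text{ is maximal monotone of type (NI)}\iff R(S+\lambda K)=E^*\text{ for all }\lambda>0.$$
- *There is a hemicontinuous monotone function from $E$ onto $E^*$.*
- *There is an at most single-valued maximal monotone multifunction of type (NI) whose range is norm dense in some ball.*

Nothing else is assumed about $K$ in the second condition, not even that it is monotone. The conditions hold in all separable spaces and all Asplund spaces. They fail in $\ell^\infty$, and in $\ell^1(\Gamma)$ for uncountable $\Gamma$.

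The closest earlier results concern smooth norms. Preiss, Phelps and Namioka [16] proved that a space with a Gâteaux smooth norm is weak Asplund. Ribarska [18] proved that its dual is weak\* fragmentable, and Fosgerau [4] obtained the same conclusion from a Lipschitz Gâteaux smooth bump function. The converse of Ribarska's theorem is false, because Haydon [7] constructed an Asplund space with no equivalent Gâteaux smooth norm. The last condition above extends her theorem from $J$ to multifunctions that need not have a potential, and in this generality the converse is true.

Surjectivity theorems for type (D) or (NI) were obtained by Gossez [6], Marques Alves–Svaiter [11], Rocco–Martínez-Legaz [19] and Simons [23], using enlargements, closures of ranges or extensions to the bidual. Our concern is with exact solutions in $E$, together with the converse implication.

We use three techniques. The "record lemma", Lemma 1, produces monotone functions from $E^*$ into $E$ out of well-ordered families of vectors. In Lemmas 4 and 5 we use these functions to define resolvents. In the "fragmentation lemma", Lemma 11, we show that every continuous monotone function from $E^*$ into $E$ fragments $E^*$ up to its fibres. The first two techniques lead to the construction of $K$ in Theorem 9, and all three are used for the extension of Ribarska's theorem, Theorem 12. We also prove in Theorem 14 that *a compact convex set is fragmentable exactly when there is a strictly monotone function from it into its space of continuous affine functions.*

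As in [22], $G(S)$, $D(S)$ and $R(S)$ are the graph, domain and range of $S$, graphs are nonempty, and $\widehat x$ is the image of $x$ in $E^{**}$. We write $B$ for the closed unit ball of $E^*$. Functions are single-valued, and "continuous" refers to the norm topologies when both spaces are Banach spaces. A function $T\colon E^*\to E$ is *monotone* if $\langle Tx^*-Ty^*,x^*-y^*\rangle\ge0$ for all $x^*,y^*$, and *strictly monotone* if the inequality is strict whenever $x^*\ne y^*$. The same words apply to functions from $E$ into $E^*$.

## The first technique: records

Let $I$ be a nonempty well-ordered set and $u=(u_\alpha)_{\alpha\in I}$ be a bounded family of real numbers. For $L\subset I$, let $m(L,u)$ be the supremum of $\{0\}\cup\{u_\beta\colon\beta\in L\}$. Put
$$\rho_\alpha(u):=m(\{\beta\le\alpha\},u)-m(\{\beta<\alpha\},u)\ge0.$$
Thus $\rho_\alpha(u)$ is the amount by which $u_\alpha$ beats the previous record. This is a transfinite form of the running maximum in Skorokhod's reflection problem. The identity at the end of the next proof is the one that makes the "tail operator" monotone (see [23], Example 9.3).

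**Lemma 1.** *(a) If $L$ is an initial segment of $I$, possibly $I$ itself, then $\sum_{\beta\in L}\rho_\beta(u)=m(L,u)$.*

*(b) Let $u$ and $v$ be bounded families and $a_\alpha:=\rho_\alpha(u)-\rho_\alpha(v)$. Then*
$$\sum_\alpha a_\alpha(u_\alpha-v_\alpha)\ge\tfrac12\Big(\sum_\alpha a_\alpha\Big)^2+\tfrac12\sum_\alpha a_\alpha^2.$$

**Proof.** (a) We use induction on $L$. Both sides vanish if $L$ is empty. If $L$ has a last element, the inductive step is the definition of $\rho$. Otherwise each side is the supremum of its values on the smaller initial segments.

(b) By (a), all the sums converge absolutely. Write $m_\alpha(u):=m(\{\beta\le\alpha\},u)$. Then $u_\alpha\le m_\alpha(u)$, with equality if $\rho_\alpha(u)>0$, and similarly for $v$. Hence
$$\rho_\alpha(u)(u_\alpha-v_\alpha)\ge\rho_\alpha(u)\big(m_\alpha(u)-m_\alpha(v)\big).$$
We add the same inequality with $u$ and $v$ interchanged, sum over $\alpha$ and use (a). This gives
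$$\sum_\alpha a_\alpha(u_\alpha-v_\alpha)\ge\sum_\alpha a_\alpha\sum_{\beta\le\alpha}a_\beta=\tfrac12\Big(\sum_\alpha a_\alpha\Big)^2+\tfrac12\sum_\alpha a_\alpha^2.\qquad\blacksquare$$

**Definition 2.** A *regularizer* is a monotone function $T\colon E^*\to E$ with two further properties. First, there exist $c,C>0$ such that
$$x^*\in E^*\quad\Longrightarrow\quad\|Tx^*\|\le C\|x^*\|\ \text{ and }\ \langle Tx^*,x^*\rangle\ge c\|x^*\|^2.\tag{2.1}$$
Second, for every $x^*\in E^*$ and every sequence $(x_n^*)$ in $E^*$,
$$\langle Tx_n^*-Tx^*,x_n^*-x^*\rangle\to0\quad\Longrightarrow\quad\|Tx_n^*-Tx^*\|\to0.\tag{2.2}$$

These properties imply that $T$ is continuous. Consequently, for $(x^*,x^{**})\in E^*\times E^{**}$,
$$\langle y^*-x^*,\widehat{Ty^*}-x^{**}\rangle\ge0\text{ for all }y^*\in E^*\quad\Longrightarrow\quad x^{**}=\widehat{Tx^*}.\tag{2.3}$$
This is Minty's argument: put $y^*:=x^*+tv^*$, divide by $t$ and let $t\downarrow0$.

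A *list* is a family $(e_\alpha)$ in the unit ball of $E$, indexed by a well-ordered set, such that $\sup_\alpha\langle e_\alpha,x^*\rangle=\|x^*\|$ for all $x^*\in E^*$. Any well-ordering of the unit ball gives a list. We write $\rho_\alpha(x^*)$ for $\rho_\alpha(u)$, where $u_\beta:=\langle e_\beta,x^*\rangle$, and define the *record map* of the list by
$$Tx^*:=\sum_\alpha\rho_\alpha(x^*)e_\alpha.$$
By Lemma 1(a), $\sum_\alpha\rho_\alpha(x^*)=\|x^*\|$, so the series converges absolutely in $E$.

**Lemma 3.** *The record map of a list is a positively homogeneous regularizer, with $C=1$ and $c=\frac12$. Further, for all $x^*,y^*\in E^*$,*
$$\langle Tx^*-Ty^*,x^*-y^*\rangle\ge\tfrac12\big(\|x^*\|-\|y^*\|\big)^2+\tfrac12\sum_\alpha\big(\rho_\alpha(x^*)-\rho_\alpha(y^*)\big)^2.\tag{3.1}$$

**Proof.** Positive homogeneity and the bound $\|Tx^*\|\le\|x^*\|$ are clear. Lemma 1(b) gives (3.1), and the case $y^*=0$ gives the rest of (2.1).

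Suppose that the left side of (2.2) holds, and put $a_{n,\alpha}:=\rho_\alpha(x_n^*)-\rho_\alpha(x^*)$. By (3.1), $\sum_\alpha a_{n,\alpha}\to0$, and $a_{n,\alpha}\to0$ for each $\alpha$. The negative part $a_{n,\alpha}^-$ is at most $\rho_\alpha(x^*)$. So, by dominated convergence,
$$\|Tx_n^*-Tx^*\|\le\sum_\alpha|a_{n,\alpha}|=\sum_\alpha a_{n,\alpha}+2\sum_\alpha a_{n,\alpha}^-\to0.\qquad\blacksquare$$

## The second technique: resolvents

A maximal monotone multifunction $S\colon E\to2^{E^*}$ is *of type (NI)* if
$$(x^*,x^{**})\in E^*\times E^{**}\quad\Longrightarrow\quad\inf_{(s,s^*)\in G(S)}\langle s^*-x^*,\widehat s-x^{**}\rangle\le0.$$
This property is preserved by translations and positive multiples. We shall use the fact that *the subdifferential of a proper convex lower semicontinuous function is maximal monotone of type (NI)* (see [21], [6] and [10]). In particular, this applies to the normal cone multifunction $N_Z$ of a nonempty closed convex set $Z$.

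We also need the "big convexification" from [22]. Let $\mathcal{CO}(S)$ be the set of finitely supported probability measures $\mu$ on $G(S)$, and let $p(\mu)$, $q(\mu)$ and $r(\mu)$ be the $\mu$-averages of $s$, $s^*$ and $\langle s,s^*\rangle$. The $pqr$-lemma ([22], Lemma 4) gives $r(\mu)\ge\langle p(\mu),q(\mu)\rangle$ when $S$ is monotone.

The next proof follows the method of Simons–Zălinescu [24], and the function $H$ in it is a Fitzpatrick function [3]. The idea of replacing $J$ by a multifunction whose Fitzpatrick function is finite comes from Martínez-Legaz [12]; see also [19].

**Lemma 4.** *Let $T$ be a regularizer, $S$ be maximal monotone of type (NI) and $w^*\in E^*$. Then there exists $x^*\in E^*$ such that*
$$w^*-x^*\in S(Tx^*).\tag{4.1}$$

**Proof.** After a translation, we can suppose that $w^*=0$. Define a convex function on $E\times E^*$ by
$$H(y,y^*):=\sup_{v^*\in E^*}\big[\langle y,v^*\rangle+\langle Tv^*,y^*\rangle-\langle Tv^*,v^*\rangle\big].$$
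The choice $v^*:=y^*$ and (2.1) give
$$\langle y,y^*\rangle\le H(y,y^*)\le\frac{(\|y\|+C\|y^*\|)^2}{4c},$$
so $H$ is finite and continuous. Since $T$ is monotone, $H(Ty^*,y^*)=\langle Ty^*,y^*\rangle$.

By the $pqr$-lemma, $H(p(\mu),-q(\mu))\ge-r(\mu)$ for all $\mu\in\mathcal{CO}(S)$. Thus the convex set of triples $(p(\mu),-q(\mu),-r(\mu))$ misses the strict epigraph of $H$, which is open and convex. We separate these sets by a closed hyperplane, which cannot be vertical because $H$ is finite everywhere. We obtain a continuous affine function $h\le H$ such that $h(s,-s^*)\ge-\langle s,s^*\rangle$ on $G(S)$. Write
$$h(y,y^*)=\langle y,x^*\rangle+\langle y^*,x^{**}\rangle-\langle x^*,x^{**}\rangle-\tau,$$
where $x^*\in E^*$, $x^{**}\in E^{**}$ and $\tau\in\mathbb R$. The two properties of $h$ give
$$(s,s^*)\in G(S)\quad\Longrightarrow\quad\langle s^*+x^*,\widehat s-x^{**}\rangle\ge\tau,\tag{4.2}$$
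$$y^*\in E^*\quad\Longrightarrow\quad\langle y^*-x^*,\widehat{Ty^*}-x^{**}\rangle\ge-\tau.\tag{4.3}$$
Since $S$ is of type (NI), (4.2) implies that $\tau\le0$. Putting $y^*:=x^*$ in (4.3) shows that $\tau\ge0$. So $\tau=0$, and (2.3) gives $x^{**}=\widehat{Tx^*}$. Now (4.2) and the maximality of $S$ imply that $-x^*\in S(Tx^*)$. $\blacksquare$

**Lemma 5.** *Let $T$ and $S$ be as in Lemma 4.*

*(a) The point $Tx^*$ in (4.1) is determined by $w^*$. If we denote it by $Vw^*$, then $V\colon E^*\to E$ is monotone and continuous.*

*(b) Let $V_n$ be the function obtained in this way from the regularizer $nT$. If $w^*$ is in the norm closure of $R(S)$, then $\operatorname{dist}\big(w^*,S(V_nw^*)\big)\to0$.*

**Proof.** (a) Suppose that $(w_1^*,x_1^*)$ and $(w_2^*,x_2^*)$ satisfy (4.1). Since $S$ is monotone,
$$\langle Tx_1^*-Tx_2^*,w_1^*-w_2^*\rangle\ge\langle Tx_1^*-Tx_2^*,x_1^*-x_2^*\rangle\ge0.\tag{5.1}$$
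If $w_1^*=w_2^*$, then (2.2), applied to a constant sequence, gives $Tx_1^*=Tx_2^*$. So $V$ is well defined, and it is monotone by (5.1).

Fix $(s,s^*)\in G(S)$. From (4.1), $\langle Tx^*-s,w^*-x^*-s^*\rangle\ge0$, and therefore
$$c\|x^*\|^2\le C\|x^*\|\|w^*-s^*\|+\|s\|\big(\|w^*-s^*\|+\|x^*\|\big).\tag{5.2}$$
Thus $V$ is bounded on bounded sets. Its continuity now follows from (5.1) and (2.2).

(b) Choose $x_n^*$ so that $w^*-x_n^*\in S(nTx_n^*)=S(V_nw^*)$. We apply (5.2) with the constants $nc$ and $nC$, and divide by $n$. It follows that $(x_n^*)$ is bounded, and that
$$\limsup_n\|x_n^*\|\le(C/c)\|w^*-s^*\|.$$
The right side can be made arbitrarily small by the choice of $(s,s^*)$. $\blacksquare$

## Fragmentable spaces

A topological space $X$ is *fragmentable* if there is a metric on $X$ for which every nonempty subset of $X$ has nonempty relatively open subsets of arbitrarily small diameter (Jayne–Rogers [9]). The metric need not generate the topology. Subspaces of fragmentable spaces are fragmentable. Whenever we apply the notions of this section to subsets of $E^*$, the topology is the weak\* topology.

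An *exhaustion* of $X$ is an increasing family $(U_\alpha)$ of open sets, indexed by a well-ordered set, that covers $X$. Its *pieces* are the nonempty sets of the form $U_\alpha\setminus\bigcup_{\beta<\alpha}U_\beta$. They partition $X$. The exhaustion *separates* two points if they lie in different pieces. Lemma 6 is a form of Ribarska's characterization of fragmentability [17].

**Lemma 6.** *(a) Given an exhaustion, every nonempty $A\subset X$ has a nonempty relatively open subset contained in one piece.*

*(b) Let $\mathcal S$ be a family of sets such that every nonempty $A\subset X$ has a nonempty relatively open subset in $\mathcal S$. Then $X$ has an exhaustion with all its pieces in $\mathcal S$.*

*(c) If there is a sequence of exhaustions such that any two distinct points are separated by one of them, then $X$ is fragmentable.*

**Proof.** (a) Take $A\cap U_\alpha$, where $\alpha$ is the first index for which this set is nonempty.

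(b) Suppose that $U_\beta$ is defined for $\beta<\alpha$, and that $A:=X\setminus\bigcup_{\beta<\alpha}U_\beta$ is nonempty. Choose an open set $W$ with $\emptyset\ne A\cap W\in\mathcal S$, and put $U_\alpha:=W\cup\bigcup_{\beta<\alpha}U_\beta$. Continue until $X$ is covered.

(c) For $x\ne y$, put $d(x,y):=1/n$, where the $n$th exhaustion is the first that separates $x$ and $y$. This defines an ultrametric. Applying (a) to the first $n$ exhaustions in turn, we find in any nonempty set a nonempty relatively open subset of diameter less than $1/n$. $\blacksquare$

The next lemma passes from points to measures. It is in the spirit of Ribarska's theorem [17] that $C(X)^*$ is weak\* fragmentable when $X$ is a fragmentable compact space.

**Lemma 7.** *Let $X$ be a fragmentable compact Hausdorff space. Then there are exhaustions $\mathcal U_1,\mathcal U_2,\dots$ of $X$ such that two positive Radon measures are equal whenever they agree on every open set in every $\mathcal U_n$.*

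**Proof.** Fix a fragmenting metric. By Lemma 6(a) and (b), we can choose $\mathcal U_n$ inductively so that each of its pieces has diameter less than $1/n$ and, if $n>1$, lies in a piece of $\mathcal U_{n-1}$.

Let $\pi$ be a positive Radon measure, $(U_\alpha)$ be an exhaustion and $u_\alpha:=\pi(U_\alpha)$. Any nonempty compact subset of $\bigcup_{\beta<\alpha}U_\beta$ lies in a single $U_\beta$. So, by inner regularity, $U_\alpha\setminus\bigcup_{\beta<\alpha}U_\beta$ has measure $\rho_\alpha(u)$. Thus the numbers $\pi(U_\alpha)$ determine the measures of the pieces. By Lemma 1(a) and the compactness of $X$, these measures add up to $\pi(X)$.

Now suppose that $\mu$ and $\nu$ agree on the open sets of every $\mathcal U_n$. Then they agree on all the pieces. Let $x\in C(X)$ and $\varepsilon>0$. For each $n$, choose a finite union $F_n$ of compact subsets of pieces of $\mathcal U_n$ such that $(\mu+\nu)(X\setminus F_n)<\varepsilon2^{-n}$. Put $F:=\bigcap_nF_n$. Then $(\mu+\nu)(X\setminus F)\le\varepsilon$, and the pieces of each $\mathcal U_n$ cut $F$ into finitely many compact sets. The sets
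$$\big\{(s,t)\in F\times F\colon\ s,t\text{ lie in one piece of }\mathcal U_n\text{ and }|x(s)-x(t)|\ge\varepsilon\big\}$$
are therefore compact. They decrease and have empty intersection, so one of them, say the $n$th, is empty.

Define a function $y$ that is constant on each piece $P$ of $\mathcal U_n$, as follows. If $P$ meets $F$, let $y$ take one of the values of $x$ on $P\cap F$. Otherwise let $y$ vanish on $P$. Then $\int y\,d\mu=\int y\,d\nu$, while $|x-y|\le\varepsilon$ on $F$ and $|x-y|\le2\|x\|$ everywhere. Hence
$$\Big|\int x\,d\mu-\int x\,d\nu\Big|\le\varepsilon(\mu+\nu)(X)+2\varepsilon\|x\|.$$
Since $\varepsilon$ and $x$ are arbitrary, $\mu=\nu$. $\blacksquare$

## The construction of $K$

In this section, $X$ is a nonempty fragmentable compact Hausdorff space, and we identify $C(X)^*$ with the signed Radon measures on $X$. We work first in $C(X)$ and then descend to a subspace.

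**Lemma 8.** *There is a strictly monotone, positively homogeneous regularizer $T\colon C(X)^*\to C(X)$, with $C=1$ and $c=\frac12$.*

**Proof.** Let $(U_\alpha)$ be one of the exhaustions of Lemma 7. Well-order each of the sets
$$Z_\alpha:=\{x\in C(X)\colon\ 0\le x\le1,\ x=0\text{ off }U_\alpha\}.$$
Place these blocks one after another in the order of $\alpha$, allowing repetitions, and follow them by a well-ordering of the whole unit ball. The result is a list. By regularity and Urysohn's lemma, for every $\mu\in C(X)^*$,
$$\sup\{\langle x,\mu\rangle\colon x\in Z_\alpha\}=\mu^+(U_\alpha).$$
The sets $Z_\alpha$ increase. So, by Lemma 1(a), the sum of the record increments of $\mu$ up to the end of block $\alpha$ is $\mu^+(U_\alpha)$. Changing the sign of every entry gives a second list, for which the corresponding sum is $\mu^-(U_\alpha)$.

Let $T_1,T_2,\dots$ be the record maps of the lists obtained in this way from all the $\mathcal U_n$, and put $T:=\sum_k2^{-k}T_k$. By Lemma 3, $T$ is monotone and positively homogeneous, and satisfies (2.1) with the stated constants.

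If $\langle T\mu_n-T\mu,\mu_n-\mu\rangle\to0$, then the same holds for each $T_k$. Thus $T_k\mu_n\to T_k\mu$ for each $k$, and $(\mu_n)$ is bounded by (3.1). Hence $T\mu_n\to T\mu$, which proves (2.2).

Finally, suppose that $\langle T\mu-T\nu,\mu-\nu\rangle=0$. By (3.1), $\mu$ and $\nu$ have the same record increments in every one of the lists. Lemma 7 now gives $\mu^+=\nu^+$ and $\mu^-=\nu^-$. $\blacksquare$

**Theorem 9.** *Let $E$ be a closed subspace of $C(X)$, where $X$ is a fragmentable compact Hausdorff space. Then there is a strictly monotone, positively homogeneous, norm-to-weak\* continuous bijection $K\colon E\to E^*$ such that $K^{-1}$ is a regularizer and*
$$x\in E\quad\Longrightarrow\quad\|Kx\|\le2\|x\|\ \text{ and }\ \langle x,Kx\rangle\ge\tfrac12\|x\|^2.\tag{9.1}$$

**Proof.** Let $T$ be as in Lemma 8, and let $x^*\in E^*$. We apply Lemma 4 in the space $C(X)$, taking for $w^*$ an extension of $x^*$, and for $S$ the multifunction $N_E$, whose graph is $E\times E^\perp$. We obtain a measure $\mu$ such that
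$$\mu|_E=x^*\quad\text{and}\quad T\mu\in E.$$
If $\nu$ is related to $y^*$ in the same way, then
$$\langle T\mu-T\nu,x^*-y^*\rangle=\langle T\mu-T\nu,\mu-\nu\rangle.\tag{9.2}$$
Since $T$ is strictly monotone, $\mu$ is determined by $x^*$. Define $T_Ex^*:=T\mu$. Then $T_E$ is positively homogeneous and, by (9.2), it is strictly monotone and satisfies (2.2). Further,
$$\tfrac12\|\mu\|^2\le\langle T\mu,\mu\rangle=\langle T_Ex^*,x^*\rangle,$$
and $\|\mu\|$ dominates both $\|x^*\|$ and $\|T_Ex^*\|$. Consequently
$$\tfrac12\max\big\{\|x^*\|^2,\|T_Ex^*\|^2\big\}\le\langle T_Ex^*,x^*\rangle\le\|T_Ex^*\|\|x^*\|.\tag{9.3}$$
So $T_E$ is a regularizer.

Being strictly monotone, $T_E$ is injective. Given $x\in E$, Lemma 4 with $S:=N_{\{x\}}$ shows that $x$ is a value of $T_E$. Thus $T_E$ is a bijection. We put $K:=T_E^{-1}$, and (9.1) follows from (9.3).

It remains to prove that $K$ is norm-to-weak\* continuous. Let $x_n\to x$. The sequence $(Kx_n)$ is bounded, so any weak\* cluster point $x^*$ of it satisfies $\langle x-T_Ey^*,x^*-y^*\rangle\ge0$ for all $y^*\in E^*$. By (2.3), $x^*=Kx$. Hence $Kx_n\to Kx$ in the weak\* topology. $\blacksquare$

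We can now prove Minty's theorem for $K$.

**Theorem 10.** *Let $E$ and $K$ be as in Theorem 9, and let $S\colon E\to2^{E^*}$ be monotone.*

*(a) If $R(S+\lambda K)=E^*$ for some $\lambda>0$, then $S$ is maximal monotone.*

*(b) $S$ is maximal monotone of type (NI) $\iff R(S+\lambda K)=E^*$ for all $\lambda>0$.*

**Proof.** (a) Suppose that $\langle s-z,s^*-z^*\rangle\ge0$ for all $(s,s^*)\in G(S)$. Choose $(s,s^*)\in G(S)$ with $s^*+\lambda Ks=z^*+\lambda Kz$. Then $\langle s-z,Ks-Kz\rangle\le0$, so $s=z$, and hence $s^*=z^*$.

(b) For ($\Longrightarrow$), apply Lemma 4 to $K^{-1}$ and $\lambda^{-1}S$. For ($\Longleftarrow$), note first that $S$ is maximal by (a). Let $(x^*,x^{**})\in E^*\times E^{**}$ and $\lambda>0$, and choose $(s,s^*)\in G(S)$ with $s^*+\lambda Ks=x^*$. By (9.1),
$$\langle s^*-x^*,\widehat s-x^{**}\rangle\le\lambda\big(2\|s\|\|x^{**}\|-\tfrac12\|s\|^2\big)\le2\lambda\|x^{**}\|^2.$$
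Since $\lambda$ can be arbitrarily small, $S$ is of type (NI). $\blacksquare$

## The third technique: the fragmentation lemma

We now go in the other direction, and $E$ is again arbitrary. The arguments of [16] and [18] proceed by successive modifications of a norm, and we have no norm or potential to modify. Instead we use a countable construction, of the kind familiar from proofs of Namioka's joint continuity theorem [14]. Monotonicity takes the place of separate continuity. It is essential that $V$ take its values in $E$ rather than in $E^{**}$.

**Lemma 11.** *Let $V\colon E^*\to E$ be monotone and continuous. Then there are countably many exhaustions of $E^*$, in the weak\* topology, such that any two points at which $V$ takes different values are separated by one of them.*

**Proof.** Fix integers $m,k\ge1$. We call a set $P\subset mB$ *$k$-small* if there exists $x\in E$ such that
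$$a^*\in P\text{ and }y^*\in(m+1)B\quad\Longrightarrow\quad\langle Vy^*-x,a^*-y^*\rangle\le1/k.\tag{11.1}$$
We first prove that every nonempty $A\subset mB$ has a nonempty relatively open $k$-small subset.

Suppose that $A$ has no such subset. Split the positive integers into infinite sets $I_1,I_2,\dots$ with $\min I_j\ge j$. We construct nonempty relatively open subsets $A=A_1\supset A_2\supset\cdots$ of $A$, together with $a_n^*\in A_n$, $x_n\in E$ and $y_n^*\in(m+1)B$.

At stage $n$, pick any $a_n^*\in A_n$, and let $(x_i)_{i\in I_n}$ be a dense sequence in the span of $Va_1^*,\dots,Va_n^*$. The vector $x_n$ has now been defined, since $n\in I_j$ for some $j\le n$. The set
$$A_n':=\{a^*\in A_n\colon\ \langle Va_n^*,a_n^*-a^*\rangle<1/n\}$$
is relatively open and contains $a_n^*$, so it is not $k$-small. Hence there exists $y_n^*\in(m+1)B$ such that the relatively open set
$$A_{n+1}:=\{a^*\in A_n'\colon\ \langle Vy_n^*-x_n,a^*-y_n^*\rangle>1/k\}$$
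is nonempty. This completes stage $n$.

Let $F$ be the closed span of all the vectors $Va_n^*$. By construction, the vectors $x_n$ are dense in $F$. Let $z^*\in mB$ be a weak\* cluster point of $(a_n^*)$. Since $a_i^*\in A_{n+1}$ for $i>n$, we have, for all $n$,
$$\langle Va_n^*,a_n^*-z^*\rangle\le1/n\quad\text{and}\quad\langle Vy_n^*-x_n,z^*-y_n^*\rangle\ge1/k.\tag{11.2}$$
The second inequality and the monotonicity of $V$ give
$$1/k\le\langle Vz^*-x_n,z^*-y_n^*\rangle\le(2m+1)\|Vz^*-x_n\|.$$
Therefore $Vz^*\notin F$. Choose $v^*\in E^*$ that vanishes on $F$ and satisfies $\langle Vz^*,v^*\rangle<0$. Since $V$ is continuous, we can multiply $v^*$ by a small positive number so that the vector $u:=V(z^*+v^*)$ satisfies $\langle u,v^*\rangle<0$. By monotonicity and the first inequality in (11.2), for all $n$,
$$0\le\langle Va_n^*-u,a_n^*-z^*-v^*\rangle\le1/n-\langle u,a_n^*-z^*\rangle+\langle u,v^*\rangle.$$
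But $u\in E$ and $z^*$ is a weak\* cluster point of $(a_n^*)$, so the right side is negative for some $n$. This contradiction proves our first assertion.

By Lemma 6(b), $mB$ has an exhaustion with $k$-small pieces. Adding the open set $E^*\setminus mB$ to each of its members, we obtain an exhaustion $\mathcal U_{m,k}$ of $E^*$ that separates the same pairs of points of $mB$.

Suppose that $a^*$ and $b^*$ are separated by none of the $\mathcal U_{m,k}$. Fix $m$ with $a^*,b^*\in mB$. For each $k$, there exists $z_k\in E$ such that (11.1) holds with $P:=\{a^*,b^*\}$ and $x:=z_k$. Let $v^*\in B$ and $0<t\le1$. Putting $y^*:=a^*-tv^*$ and letting $k\to\infty$, we obtain
$$\langle V(a^*-tv^*),v^*\rangle\le\liminf_k\,\langle z_k,v^*\rangle.$$
We let $t\downarrow0$, and then do the same with $-v^*$. It follows that $z_k\to Va^*$ weakly. Similarly, $z_k\to Vb^*$ weakly. Hence $Va^*=Vb^*$. $\blacksquare$

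We say that $S$ is *at most single-valued* if no set $Sx$ has more than one element.

**Theorem 12.** *Let $S\colon E\to2^{E^*}$ be maximal monotone of type (NI) and at most single-valued. Then the norm closure of $R(S)$ is fragmentable in the weak\* topology.*

**Proof.** Let $T$ be the record map of any list, and let $V_1,V_2,\dots$ be as in Lemma 5. If $w^*$ is in the norm closure of $R(S)$ then, by Lemma 5(b), the unique element of $S(V_nw^*)$ converges to $w^*$. So the functions $V_n$ distinguish the points of this closure. We apply Lemma 11 to each $V_n$, restrict the resulting exhaustions to the closure, and use Lemma 6(c). $\blacksquare$

**Remark 13.** Suppose that the norm of $E$ is Gâteaux smooth. Then $J$ is a single-valued subdifferential, and its range is dense by the Bishop–Phelps theorem. So Theorem 12 contains Ribarska's theorem [18] that $E^*$ is weak\* fragmentable. That theorem has not been used in the proof.

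## Compact convex sets

Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and $A(X)$ be the space of continuous affine functions on $X$. Hervé [8] proved that $X$ is metrizable exactly when it carries a continuous strictly convex function. The sets that carry a lower semicontinuous strictly convex function are studied in [5]. Strict monotonicity leads to the following characterization, in which no continuity or boundedness is required of the map $x\mapsto a_x$.

**Theorem 14.** *$X$ is fragmentable $\iff$ there is a function $x\mapsto a_x$ from $X$ into $A(X)$ such that*
$$x\ne y\quad\Longrightarrow\quad(a_x-a_y)(x)>(a_x-a_y)(y).\tag{14.1}$$

**Proof.** ($\Longrightarrow$) Apply Theorem 9 to the subspace $A(X)$ of $C(X)$, and let $a_x$ be the image under $K^{-1}$ of evaluation at $x$. Distinct points give distinct evaluations, so (14.1) follows from strict monotonicity.

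($\Longleftarrow$) By subtracting constants, we can suppose that $a_x(x)=0$ for all $x$. Then (14.1) says that $a_x(y)+a_y(x)<0$ whenever $x\ne y$. For $k\ge1$, let $\mathcal S_k$ consist of the sets $P\subset X$ such that $a_z\le1/k$ on $P$ for every $z\in\operatorname{co}P$.

Suppose that a nonempty set $P_1\subset X$ has no nonempty relatively open subset in $\mathcal S_k$. Then we can choose $z_n\in\operatorname{co}P_n$ inductively so that
$$P_{n+1}:=\{y\in P_n\colon\ a_{z_n}(y)>1/k\}\ne\emptyset.$$
Thus $a_{z_n}(z_i)>1/k$ for $i>n$. Let $z$ be a cluster point of $(z_n)$. For all $n$ we have $a_{z_n}(z)\ge1/k$, and so $a_z(z_n)\le-1/k$. This contradicts the continuity of $a_z$, since $a_z(z)=0$.

By Lemma 6(b), there is for each $k$ an exhaustion of $X$ with pieces in $\mathcal S_k$. Suppose that none of these separates two distinct points $x$ and $y$. If $z$ lies strictly between $x$ and $y$, then $a_z(x)\le0$, $a_z(y)\le0$ and $a_z(z)=0$. So $a_z$ vanishes on the segment $[x,y]$. Two different choices of $z$ now violate (14.1). The result follows from Lemma 6(c). $\blacksquare$

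## The spaces in which Minty's theorem holds

We first show that any multifunction that can replace $J$ in Minty's theorem is a strictly monotone bijection. For $J$ itself, the need for $J$ and $J^{-1}$ to be single-valued was observed by Fitzpatrick and by Bauschke (see [22], Remark 15). The proof below builds on their observations.

**Lemma 15.** *Let $K\colon E\to2^{E^*}$ be a multifunction with the following two properties.*

*(i) $R(N_Z+K)=E^*$ for every nonempty closed convex $Z\subset E$.*

*(ii) If $S$ is monotone and $R(S+\lambda K)=E^*$ for all $\lambda>0$, then $S$ is maximal monotone.*

*Then $K$ is a strictly monotone bijection from $E$ onto $E^*$.*

**Proof.** Let $x\in E$. By (i) with $Z:=\{x\}$, the set $Kx$ is nonempty. If it had two elements, the multifunction with graph $\{x\}\times(E^*\setminus\{0\})$ would violate (ii). So $K$ is a function. By (i) with $Z:=E$, it is surjective.

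Now let $v\in E\setminus\{0\}$, and put $g(t):=\langle v,K(x+tv)\rangle$. For the line $Z:=x+\mathbb Rv$, we have
$$R(N_Z+\lambda K)=\{w^*\in E^*\colon\ \langle v,w^*\rangle\in\lambda g(\mathbb R)\}.$$
By (i), $g(\mathbb R)=\mathbb R$. If $g(t_0)=g(t_1)$ with $t_0\ne t_1$, we could delete from $G(N_Z)$ all the pairs with first coordinate $x+t_0v$ without changing any of these ranges. That would violate (ii). So $g$ is injective.

Suppose that $g(t_1)>g(t_0)$. Let $Z:=\{x+tv\colon t\ge t_0\}$, and choose $w^*$ with $\langle v,w^*\rangle=g(t_1)$. By (i), $w^*\in(N_Z+K)(x+tv)$ for some $t\ge t_0$. We cannot have $t=t_0$, since this would give $\langle v,w^*\rangle\le g(t_0)$. So $t>t_0$ and $g(t)=\langle v,w^*\rangle=g(t_1)$, from which $t_1=t>t_0$.

Thus $g$ is strictly increasing. In particular, $\langle v,K(x+v)-Kx\rangle>0$. So $K$ is strictly monotone, and hence injective. $\blacksquare$

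Here is our main result. A function $S\colon E\to E^*$ is *hemicontinuous* if its restriction to every line is weak\* continuous.

**Theorem 16.** *For a nonzero real Banach space $E$, the following conditions are equivalent.*

*(a) The unit ball of $E^*$ is fragmentable in the weak\* topology.*

*(b) There is a multifunction $K\colon E\to2^{E^*}$ such that, for every monotone $S\colon E\to2^{E^*}$,*
$$S\text{ is maximal monotone of type (NI)}\iff R(S+\lambda K)=E^*\text{ for all }\lambda>0.$$

*(c) There is a strictly monotone function from $E^*$ into $E$.*

*(d) There is a strictly monotone, positively homogeneous bijection $K\colon E\to E^*$ that satisfies (9.1), is norm-to-weak\* continuous, and has a norm continuous inverse.*

*(e) There is a hemicontinuous monotone function from $E$ onto $E^*$.*

*(f) There is an at most single-valued maximal monotone multifunction $S\colon E\to2^{E^*}$ of type (NI) such that the norm closure of $R(S)$ has nonempty interior.*

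*When these conditions hold, a single $K$ satisfies both (b) and (d).*

**Proof.** ((a)$\Longrightarrow$(b) and (d)) The space $E$ is isometric to a closed subspace of $C(B)$. So Theorems 9 and 10 provide a function $K$ that satisfies both conditions.

((b)$\Longrightarrow$(c)) The multifunction $K$ satisfies the hypotheses of Lemma 15, and we take $K^{-1}$.

((c)$\Longrightarrow$(a)) Every element of $E$ defines a weak\* continuous affine function on $B$. So Theorem 14 applies with $X:=B$.

((d)$\Longrightarrow$(e)) This is immediate.

((e)$\Longrightarrow$(f)) Let $S$ be the given function, and suppose that $\langle y-z,Sy-z^*\rangle\ge0$ for all $y\in E$. Putting $y:=z+tv$, dividing by $t$ and letting $t\downarrow0$, we find that $z^*=Sz$. So $S$ is maximal monotone. Since $S$ is surjective, we can take $s^*=x^*$ in the infimum that defines type (NI).

((f)$\Longrightarrow$(a)) The norm closure of $R(S)$ contains a closed ball, which is fragmentable by Theorem 12. This ball is weak\* homeomorphic to $B$. $\blacksquare$

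It is known that *if $B$ is fragmentable, then every maximal monotone multifunction on $E$ is single-valued on a dense $G_\delta$ subset of the interior of its domain* (see [17], and [2], Chapters 3 and 5). We therefore obtain the following extension of the theorem of Preiss, Phelps and Namioka [16].

**Corollary 17.** *Suppose that there is a hemicontinuous monotone function from $E$ onto $E^*$, or that $E$ satisfies any other condition of Theorem 16. Then every maximal monotone multifunction on $E$ is single-valued on a dense $G_\delta$ subset of the interior of its domain. In particular, $E$ is a weak Asplund space.*

**Remark 18.** Condition (a) holds if $E$ is separable, since $B$ is then weak\* metrizable. It holds if $E$ is an Asplund space, since the norm then fragments $B$ (see [15]). By Remark 13, it also holds if $E$ has an equivalent Gâteaux smooth norm. In particular, (b) and (d) hold in Haydon's space [7], although the duality map of every equivalent norm on that space is multivalued. On the other hand, $\ell^\infty$ and $\ell^1(\Gamma)$, for uncountable $\Gamma$, are not weak Asplund (see [15]). So no multifunction satisfies (b) in these spaces, and no hemicontinuous monotone function maps either of them onto its dual.

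**Remark 19.** The restriction that (b) places on $E$ comes from requiring both implications. By Lemmas 3 and 4, the implication ($\Longrightarrow$) alone holds in every Banach space if $K$ is the inverse of a record map, which may be multivalued. Nor can "onto" be replaced by "coercive" in (e). If we interchange the roles of $E$ and $E^*$ in the definition of a list, the proof of Lemma 3 gives, on every Banach space, a continuous monotone function $S\colon E\to E^*$ with $\langle x,Sx\rangle\ge\frac12\|x\|^2$. We do not know whether "of type (NI)" can be omitted from (f).
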